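# Energy Efficiency of Finite Packets over Multiple Gaussian Channels: A Water-Filling Formula Exact to a Constant Number of Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Water-filling algorithms maximize energy efficiency (EE) with the Shannon capacity as the throughput, which presumes infinitely long packets. This paper determines what a finite packet can achieve. We consider parallel Gaussian channels with known gains, no feedback, an energy constraint on every codeword, and average error probability $\epsilon\in(0,1)$. An explicit formula gives the largest payload to within a constant that depends on $\epsilon$ alone. The constant is independent of the number of channels, the gains, the power and the packet duration. Besides capacity and dispersion, the formula contains a term governed by a second water-filling equation. This term ranges from zero to half the logarithm of the dispersion, and it can depend on channels to which water-filling allocates no power. As a consequence, EE maximization with circuit power, a sum power limit and a throughput requirement is solved over all fixed-duration codes, up to a bounded change of the payload.**

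**Keywords**—Energy efficiency (EE), power allocation, water-filling, finite blocklength, channel dispersion, third-order term.

## I. Introduction

Energy efficiency, the amount of data delivered per unit of consumed energy, is a central design criterion for wireless systems. For $K$ parallel channels with circuit power, its maximization is a fractional program, often treated by the Dinkelbach method [1]. He, Zhang, Zhao and Shen [2] solved this program directly under power and throughput constraints, building on geometric water-filling [3]. Their goals were exactness and applicability to very large $K$.

The numerator of that program is the Shannon capacity. A transmitter, however, sends packets of finite size. The question behind the program is therefore how many bits per joule the best code delivers. For large-scale systems, the answer has to remain valid when $K$ is comparable to the packet size or larger, and when very strong and very weak channels are used together.

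Existing answers are expansions in the duration $n$ for a fixed channel. For a single Gaussian channel, Shannon's analysis [4] was followed by the normal approximation of Hayashi [5] and of Polyanskiy, Poor and Verdú [6]. Tan and Tomamichel [7] established the third-order term $\frac12\log n$, and further refinements appear in [8], [9]. The limits of infinite bandwidth and of unconstrained power were treated separately in [10] and [11]. For a fixed set of $K$ parallel channels, the dispersion is given in [12], and bounds are evaluated in [13]. The third-order term was placed between $\frac12\log n$ and $\frac{K+1}{2}\log n$ in [7], [12], and this gap was posed as an open problem in [7, Sec. III]. The remainders in these parallel-channel expansions depend on $K$, the gains and the power.

In this paper, we give one formula for the largest payload of every finite system of Gaussian channels under a per-codeword energy constraint. It has two features.

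- *Uniform exactness.* For a fixed average error probability, the error is a bounded number of bits over all systems, powers and durations. We know of no earlier result with this uniformity. The gap in [7] is closed as a special case.
- *A new third-order term.* The term $\frac12\log n$ is not uniformly correct. The correct term is found by letting the water level jump above its optimal value, and it involves the unused channels.

Section II states the problem. Section III presents the formula and the two bounds that establish it. Section IV applies it to EE maximization and compares the result with the Shannon-rate solution. Section V gives examples and the computational complexity, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Statement

There are $K$ real channels with power gains $a_i>0$, known at both ends. Put $d_i=1/a_i$. In each of $n$ slots, channel $i$ adds independent $\mathcal N(0,d_i)$ noise to its input. There is no feedback. For $p>0$, let $M^*(n,p,\epsilon)$ be the largest size of a code whose codewords all satisfy $\|x\|^2\le np$ and whose error probability, averaged over equiprobable messages, is at most $\epsilon$.

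Logarithms are natural, $\Phi$ is the standard normal distribution function, and $z=\Phi^{-1}(1-\epsilon)$.

Let $s_0>0$ be the circuit power, $P$ the power limit and $B>0$ the required throughput. With $C_1(p)$ denoting the capacity per slot, the problem solved in [2] is

$$\max_{0\le p\le P}\ \frac{C_1(p)}{s_0+p}\quad\text{subject to } C_1(p)\ge B. \tag{1}$$

A design $(n,p)$ is charged the energy $n(s_0+p)$. The least energy that delivers $k$ nats within $N$ slots is

$$E_N(k)=\inf\{n(s_0+p):\ 1\le n\le N,\ 0<p\le P,\ \log M^*(n,p,\epsilon)\ge k\}, \tag{2}$$

where $\inf\emptyset=\infty$. The throughput requirement corresponds to $N=\lfloor k/B\rfloor$, and the maximum EE is then $k/E_N(k)$.

### A. Water Level and Its Jump

The water level $\mu$ solves $\sum_i(\mu-d_i)^+=p$. Channel $i$ is *wet* if $d_i<\mu$ and *dry* otherwise. The capacity and dispersion of the packet are

$$C=nC_1(p)=\frac n2\sum_{\rm wet}\log\frac{\mu}{d_i},\qquad V=nV_1(p)=\frac n2\sum_{\rm wet}\Big(1-\frac{d_i^2}{\mu^2}\Big). \tag{3}$$

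Let $\kappa_i=(1-\mu/d_i)^+$ be the relative height of step $i$ above the water. For $t\ge0$, define

$$h(t)=n\Big[t^2\sum_{\rm wet}\frac{d_i}{\mu}+\sum_{\rm dry}\big((t-\kappa_i)^+\big)^2\Big]. \tag{4}$$

For $t<1$, the dry steps that contribute are those flooded when the level jumps to $\mu/(1-t)$. The function $h$ is continuous and strictly increasing from $0$ to $\infty$. Let $\tau$ solve $h(\tau)=1$, and set

$$L=\max\big\{1,\min\{\sqrt V,1/\tau\}\big\},\qquad F(n,p)=C-z\sqrt V+\log L. \tag{5}$$

## III. Solving the Payload Maximization Problem

### A. Main Result

**Theorem 1.** For every $\epsilon\in(0,1)$ there is a constant $c_\epsilon$ such that, for all $K,n\ge1$, all positive gains and all $p>0$,

$$\big|\log M^*(n,p,\epsilon)-F(n,p)\big|\le c_\epsilon. \tag{6}$$

The theorem is the combination of Propositions 1 and 2 below.

**Remark 1.** For fixed gains and power, $h(t)$ lies between two positive constant multiples of $nt^2$. Hence

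$$\log M^*=nC_1-z\sqrt{nV_1}+\tfrac12\log n+O(1), \tag{7}$$

which answers the question in [7].

**Remark 2.** Theorem 1 covers every finite-dimensional channel $Y=Hx+Z$ with known $H\ne0$ and Gaussian noise of nonsingular covariance $\Sigma_Z$. Take $n=1$, and let the $a_i$ be the nonzero eigenvalues of $H^T\Sigma_Z^{-1}H$. Multiple antennas, intersymbol interference within a block, and colored noise are thus included with the same constant. A complex channel counts as two real ones.

### B. Information Density and Gaussian Quadratics

In this subsection and the appendices, we rescale so that $\mu=1$, and $i$ runs over all $nK$ coordinates. Put

$$\rho_i=(1-d_i)^+,\quad \sigma_i^2=d_i+\rho_i,\quad S=\sum_i\rho_i,\quad A=\sum_i\rho_i^2,\quad D=\sum_{\rm wet}d_i .$$

The energy constraint becomes $\|x\|^2\le S$. Also $\kappa_i=1-\sigma_i^{-2}$, and

$$V=S-\frac A2,\qquad A\le S\le2V,\qquad h(t)=t^2D+\sum_{\rm dry}\big((t-\kappa_i)^+\big)^2. \tag{8}$$

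Let $W(y|x)$ be the channel density and $q$ the density of $\prod_i\mathcal N(0,\sigma_i^2)$. Define $\imath(x,y)=\log[W(y|x)/q(y)]$.

**Lemma 1.** Let $\|x\|^2\le S$ and $Y_i=x_i+\sqrt{d_i}\,\xi_i$, where $\xi$ is standard Gaussian. Put
$$v_i=(x_i^2-\rho_i)/\sigma_i^2,\qquad r=-\sum_iv_i,\qquad U=\sum_i\rho_iv_i.$$
Then $r=S-\|x\|^2+\sum_i\kappa_ix_i^2\in[0,S]$, and

$$\imath(x,Y)=C-\frac r2+f,\qquad f=\sum_i\Big[\frac{\sqrt{d_i}\,x_i}{\sigma_i^2}\xi_i-\frac{\rho_i}{2}(\xi_i^2-1)\Big]. \tag{9}$$

Moreover,

$$V_x:=\operatorname{Var}f=V-r-U\le3V,\qquad \sum_i\frac{d_ix_i^2}{\sigma_i^4}\le D+|U|. \tag{10}$$

*Proof.* We have $\rho_i/\sigma_i^2=\rho_i$ and $d_i/\sigma_i^2=1-\rho_i$. Substitution gives the formula for $r$ and (9). It also gives
$$\sum_i d_ix_i^2/\sigma_i^4=\sum_i(1-\rho_i)(v_i+\rho_i)=S-A-r-U.$$
Adding $A/2$ yields $V_x$. The inequalities follow from $-U\le A$ and $S-A=\sum_i\rho_id_i\le D$. □

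A *Gaussian quadratic* is a variable $\alpha_0+\alpha^T\xi+\xi^T\Gamma\xi$, with $\xi$ standard Gaussian and $\Gamma$ symmetric. Its variance is $\|\alpha\|^2+2\|\Gamma\|_F^2$. We call the operator norm $\|\Gamma\|$ its *curvature*.

**Lemma 2.** For each $b_0>0$ there is a constant $c$, independent of the dimension, with the following properties.

(a) If $f$ is a Gaussian quadratic with curvature at most $b_0$ and variance $v>0$, then
$$\sup_t\big|\Pr(f\le \mathbb Ef+t\sqrt v)-\Phi(t)\big|\le c/\sqrt v.$$

(b) Let $f_1,\dots,f_j$, with $j\le4$, be Gaussian quadratics in $\xi$ with curvatures at most $b_0$ and covariance matrix $\Sigma$. Let $T$ be any Gaussian quadratic in $\xi$ with $\operatorname{Var}T\le\omega^2$, where $\omega>0$. For every translate $J$ of $[0,1]^j$,

$$\mathbb E\Big[e^{|T-\mathbb ET|/(4\omega)}\,\mathbf 1\{(f_1,\dots,f_j)\in J\}\Big]\le\frac{c}{\sqrt{\det(I+\Sigma)}}. \tag{11}$$

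*Proof.* See Appendix A. □

### C. Matching Bounds

**Proposition 1.** Under the assumptions of Theorem 1, $\log M^*\le F+c_\epsilon$.

*Proof.* See Appendix B. □

**Proposition 2.** Under the assumptions of Theorem 1, $\log M^*\ge F-c_\epsilon$.

*Proof.* See Appendix C. □

**Remark 3.** Proposition 1 starts from the auxiliary-output converse of [5], [6]. Non-product auxiliary outputs were used for third-order bounds in [14]. Proposition 2 starts from the random-coding union bound [6] and uses anti-concentration of the information density, as in [7], [12]. The new ingredients are the auxiliary output (19), which is concentrated on an energy window of width about $L$, and the input mixture built from (21), which lets weak and dry channels absorb the energy fluctuations of strong ones.

## IV. EE Maximization for Finite Packets

### A. Algorithm

The function $F$ need not be monotone in $p$. Bisection is nevertheless valid, because $F$ stays within $c_\epsilon$ of the monotone function $\log M^*$.

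**Algorithm FP-WF (finite-packet water-filling):**

0) Pre-processing: sort $\{d_i\}$.

1) Input: $k,N,s_0,P,\epsilon$ and an energy tolerance $\zeta>0$.

2) Loop for $n$ from $1$ to $N$:

&emsp;2.1) If $F(n,P)<k$, discard $n$. Otherwise set $l_n=0$ and $p_n=P$.

&emsp;2.2) For a retained $n$, while $n(p_n-l_n)>\zeta$, evaluate $F$ at the midpoint of $[l_n,p_n]$. Replace $p_n$ by the midpoint if the value is at least $k$, and replace $l_n$ by it otherwise.

3) Output the retained pair $(n,p_n)$ with the least energy $\hat E=n(s_0+p_n)$.

**Proposition 3.** If FP-WF discards every $n$, then $E_N(k+c_\epsilon)=\infty$. Otherwise its output satisfies

$$\log M^*(n,p_n,\epsilon)\ge k-c_\epsilon,\qquad E_N(k-c_\epsilon)\le\hat E\le E_N(k+c_\epsilon)+\zeta. \tag{12}$$

*Proof.* Since $F(n,p_n)\ge k$, Theorem 1 gives the first two inequalities. If $F(n,p')<k$, then $\log M^*(n,p,\epsilon)<k+c_\epsilon$ for all $p\le p'$. A feasible design $(n,p)$ that carries $k+c_\epsilon$ nats therefore has a retained $n$ and $p>l_n$. Its energy is at least $n(s_0+p_n)-\zeta\ge\hat E-\zeta$. □

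The algorithm selects the duration and the power, and does not need the value of $c_\epsilon$. The existence of a suitable code follows from Proposition 2.

### B. Comparison with the Shannon-Rate Solution

Let $p^*$ maximize $C_1(p)/(s_0+p)$ over $p>0$. Let $\eta^*$ be the maximum, and put $\nu=V_1(p^*)/C_1(p^*)$.

**Proposition 4.** Fix the gains, $s_0$, $P$, $B$ and $\epsilon$. Suppose that $p^*<P$ and $C_1(p^*)>B$. As $k\to\infty$,

$$\eta^*E_{\lfloor k/B\rfloor}(k)=k+z\sqrt{\nu k}-\tfrac12\log k+O(1), \tag{13}$$

and the power $p^*$ attains this expansion. Here the remainder may depend on the system.

*Proof.* Take $p=p^*$ and
$$n=\big\lceil (k+z\sqrt{\nu k}-\tfrac12\log k+b)/C_1(p^*)\big\rceil.$$
By (7), this design is feasible for a large constant $b$ and all large $k$. Since $\eta^*n(s_0+p^*)=nC_1(p^*)$, the upper bound follows.

For the lower bound, note that $C_1'=1/(2\mu)$ and that $\mu(p)$ has slope at least $1/K$. Thus $C_1$ is strongly concave on $[0,P]$, and for some $\alpha>0$,

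$$C\le\eta^*n(s_0+p)-\alpha n(p-p^*)^2. \tag{14}$$

It suffices to consider feasible designs with $\eta^*n(s_0+p)\le k+O(\sqrt k)$. Theorem 1, (14) and $V\le2C$ give $C=k+O(\sqrt k)$. Hence $n=\Theta(k)$ and, by (14), $p\to p^*$. Near $p^*$, the ratio $V_1/C_1$ is Lipschitz and $h(t)=\Theta(nt^2)$. Therefore
$$\sqrt V=\sqrt{\nu k}+O(1+\sqrt k\,|p-p^*|),\qquad \log L=\tfrac12\log k+O(1).$$
Insert these estimates and (14) into $k\le F+c_\epsilon$. The result follows because $O(\sqrt k\,|p-p^*|)-\alpha n(p-p^*)^2$ is bounded above. □

For a fixed system with inactive constraints, the solution of [2] is thus optimal through the third order. Example 3 shows that it can fail at the second order when $K$ grows with the packet.

## V. Examples and Complexity Analysis

**Example 1.** For one channel with signal-to-noise ratio $\gamma=a_1p$, we have $\tau^{-2}=n/(1+\gamma)$. Uniformly in $n$ and $\gamma$,

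$$\log M^*=C-z\sqrt V+\frac12\log\Big(1+\frac{n\gamma}{(1+\gamma)^2}\Big)+O_\epsilon(1).$$

The factor $\sqrt{n\gamma}/(1+\gamma)$ is already visible in Shannon's solid-angle estimate [4]. Letting $n\to\infty$ with $n\gamma$ fixed recovers the no-feedback expansion of [10]. For $\gamma\ge n$, the third-order term is bounded.

**Example 2.** Let $n\ge2$, $d_1=1/n$ and $\mu=1$. With this channel alone, $L=1$. Add a dry channel with $\kappa_2=n^{-\alpha}$, where $0<\alpha\le\frac12$. The water-filling powers, $C$ and $V$ do not change. However,
$$h(t)=t^2+n\big((t-n^{-\alpha})^+\big)^2,$$
so $L=\Theta(n^\alpha)$. A channel to which water-filling gives no power multiplies the largest code size by $\Theta(n^\alpha)$. Every third-order coefficient in $[0,\frac12]$ therefore occurs along some sequence of systems.

**Example 3.** Let $k$ be a large integer, $K=k+1$, $d_1=e^{-2}$ and $d_2=\dots=d_K=1$. Take $P=3$, $B=\frac12$ and $\epsilon<\frac12$. With $\mu^*=1+1/k$, set
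$$s_0=\sum_i\big[\mu^*\log(\mu^*/d_i)-\mu^*+d_i\big]=1+e^{-2}+O(1/k).$$
This is the stationarity condition of (1), so $\mu^*$ is its optimal level. Table I compares it with the level $1$.

TABLE I: Two designs for Example 3, up to $O(1/k)$

| Level | $s_0+p$ | $C_1$ | $V_1/C_1$ |
|---|---|---|---|
| $\mu^*$ | $3$ | $3/2$ | $1-e^{-4}/3$ |
| $1$ | $2$ | $1$ | $(1-e^{-4})/2$ |

By Theorem 1, the least energy for $k$ nats at either level is $2k+2z\sqrt{kV_1/C_1}+O(\log k)$. For large $k$, the solution of (1) therefore spends at least $0.59\,z\sqrt k$ more energy than necessary.

We turn to complexity. After sorting, $\mu$, $C$ and $V$ take $O(K)$ arithmetic, comparison and elementary function operations. The function $h$ is quadratic between consecutive values of $\kappa_i$, so one scan with running sums and one square root gives $\tau$. Given $z$, FP-WF uses
$$O\big(K\log K+NK\log(2+NP/\zeta)\big)$$
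operations.

## VI. Conclusion

For Gaussian channels with known gains, no feedback and a per-codeword energy constraint, the largest payload is $C-z\sqrt V+\log L$, up to a constant depending only on the average error probability. This determines the maximum EE of fixed-duration packets, up to a bounded change of payload, for any number of channels. We have not evaluated $c_\epsilon$ numerically. Vanishing error probability and the maximal error criterion are not covered.

## Appendix A: Proof of Lemma 2

Rotate $\xi$ so that $\Gamma$ is diagonal, with entries $\gamma_l$. The characteristic function of $f-\mathbb Ef$ is

$$\varphi(t)=\prod_l(1-2\mathrm it\gamma_l)^{-1/2}\exp\Big(-\mathrm it\gamma_l-\frac{t^2\alpha_l^2}{2(1-2\mathrm it\gamma_l)}\Big). \tag{15}$$

(a) For $|t|\le t_0(b_0)$, Taylor expansion gives $|\log\varphi(t)+vt^2/2|\le cv|t|^3$. After decreasing $t_0$, we obtain $|\varphi(t)-e^{-vt^2/2}|\le cv|t|^3e^{-vt^2/4}$. The smoothing inequality [15, Sec. XVI.3] bounds the required supremum by a constant times
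$$\int_{-t_0}^{t_0}\frac{|\varphi(t)-e^{-vt^2/2}|}{|t|}\,dt+\frac1{t_0\sqrt v}=O(v^{-1/2}).$$

(b) First omit the exponential factor. We use Esseen's Fourier argument [16]. From (15) and $\log(1+u)\ge u/(1+u)$, a quadratic with variance $v$ and curvature at most $b$ satisfies $|\varphi(1)|\le\exp(-v/(2+8b^2))$. The kernel $\int_{-1}^1(1-|t|)e^{\mathrm itu}dt$ is nonnegative, and it exceeds $\frac12$ for $|u|\le\frac12$. Writing $\mathbf f=(f_1,\dots,f_j)$, we get

$$\Pr(\mathbf f\in J)\le2^j\!\int_{[-1,1]^j}\!|\mathbb Ee^{\mathrm it\cdot\mathbf f}|\,dt\le2^j\!\int_{[-1,1]^j}\!e^{-c't^T\Sigma t}\,dt\le\frac{c}{\sqrt{\det(I+\Sigma)}}. \tag{16}$$

The last step uses $t^T\Sigma t\ge t^T(I+\Sigma)t-4$ on the cube.

Now write $T_\pm=\pm(T-\mathbb ET)/(4\omega)=\alpha^T\xi+\xi^T\Gamma\xi-\operatorname{tr}\Gamma$. Its variance is at most $1/16$, so $\|\Gamma\|\le\frac14$. We use

$$-\tfrac12\log(1-2u)-u\le2u^2\qquad(|u|\le\tfrac14). \tag{17}$$

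Gaussian integration and (17) give $\mathbb Ee^{T_\pm}\le e^{1/16}$.

Under the probability measure tilted by $e^{T_\pm}$, we have $\xi=m+\Lambda\xi'$ with $\xi'$ standard Gaussian, $\Lambda=(I-2\Gamma)^{-1/2}$ and $m=\Lambda^2\alpha$. Here $\frac12I\preceq\Lambda^2\preceq2I$ and $\|m\|\le1$. A quadratic with coefficients $(\alpha',\Gamma')$ acquires the coefficients $(\Lambda(\alpha'+2\Gamma'm),\Lambda\Gamma'\Lambda)$. Its curvature at most doubles. Its variance decreases by at most an absolute factor, because
$$\|\alpha'\|^2\le2\|\alpha'+2\Gamma'm\|^2+8\|\Gamma'\|_F^2.$$
This holds for every $t\cdot\mathbf f$. Hence (16) holds under both tilted measures, with the original $\Sigma$ and a larger constant. Adding the two bounds proves (11). □

## Appendix B: Proof of Proposition 1

In this appendix, $\lesssim$ hides constants depending only on $\epsilon$. For any function $g>0$, any real $\gamma$ and any admissible code of size $M$,

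$$1-\epsilon\le\sup_{\|x\|^2\le S}\Pr{}_x\big[\imath(x,Y)-\log g(Y)>\gamma\big]+\frac{e^\gamma\,\mathbb E_qg}{M}. \tag{18}$$

Indeed, $W(y|x)\le e^\gamma g(y)q(y)$ outside the displayed event, and the decoding regions are disjoint.

Suppose first that $V\le V_0(\epsilon)$. Then $F=C+O_\epsilon(1)$. Take $g=1$ and $\gamma=C+b$. For a large constant $b$, Lemma 1 and Chebyshev's inequality bound the probability in (18) by $(1-\epsilon)/2$, which proves the claim. We may therefore assume that $V$ is sufficiently large in terms of $\epsilon$.

**Step 1: Choice of $g$.** Fix $\lambda=2|z|+16/(1-\epsilon)$. We construct $g$ with the following two properties.

- (G1) $\mathbb E_qg\lesssim L/\sqrt V$.
- (G2) For each admissible $x$, there are a number $\Pi\ge\lambda(r+|U|)/\sqrt V$ and centered Gaussian quadratics $T_1,T_2$ in the noise, with variances $\lesssim1+\Pi$, such that
$$\imath(x,Y)-\log g(Y)\le C+f-2\Pi+|T_1|+|T_2|.$$

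Let $R(y)=\sum_i\rho_i(y_i^2-1)$. Given $x$, the variable $R(Y)$ has mean $U$ and variance $\sum_i\rho_i^2(4d_ix_i^2+2d_i^2)\le12V$.

*Case 1: $L\ge\sqrt V/(32\lambda)$.* Take $g=\exp(2\lambda|R|/\sqrt V)$. For large $V$, (17) gives $\mathbb E_qg\le2e^{16\lambda^2}$, and (G1) follows. By (9), property (G2) holds with
$$\Pi=\lambda|U|/\sqrt V+r/4,\qquad T_1=2\lambda(R-U)/\sqrt V,\qquad T_2=0.$$

*Case 2: $L<\sqrt V/(32\lambda)$.* Put $\theta=1/L\le1$. By (5), $\theta\le\tau$, so $h(\theta)\le1$. In particular, $D\le L^2\le S/2$ and $A\ge S-D\ge V/2$.

Let $c_i=\theta d_i$ on wet coordinates and $c_i=(\theta-\kappa_i)^+$ on dry ones. Then $0\le c_i\le\theta$ and $\sum_ic_i^2\le1$. Define

$$H(y)=\sum_ic_i\Big(\frac{y_i^2}{\sigma_i^2}-1\Big),\qquad g=\exp\Big(\frac{|H|}{8}-\frac{\theta|R|}{16}\Big). \tag{19}$$

Under $q$, the variable $H$ is centered with variance at most $2$, while $R$ has variance $2A\ge V$ and curvature at most $1$. Apply (11) with $T=H$ and $\omega=2$ to each event $R\in[j,j+1]$. This gives
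$$\mathbb E_qg\lesssim V^{-1/2}\sum_{j\in\mathbb Z}e^{-\theta(|j|-1)/16}\lesssim L/\sqrt V.$$

Given $x$, the identity $\sum_i(1-\rho_i)v_i=-r-U$ yields
$$\mathbb E_xH=\sum_ic_iv_i=-\theta(r+U)-\sum_{\rm dry}\min\{\theta,\kappa_i\}v_i .$$
On dry coordinates $0\le v_i\le x_i^2$, so the last sum lies in $[0,r]$. Hence $|\mathbb E_xH|\ge\theta|U|-2r$. The inequality in (G2) follows with
$$\Pi=\frac{\theta|U|}{32}+\frac r8,\qquad T_1=\frac{H-\mathbb E_xH}{8},\qquad T_2=\frac{\theta(R-U)}{16}.$$
The case assumption gives $\Pi\ge\lambda(r+|U|)/\sqrt V$. By (10) and $\theta^2D\le1$, both $\operatorname{Var}_xH$ and $\operatorname{Var}_x(\theta R)$ are at most
$$4\theta^2(D+|U|)+2\le6+128\Pi.$$
This proves (G2).

**Step 2: The probability in (18).** Put $\gamma=C-z\sqrt V+b$, with a constant $b>0$ chosen below. We show that, for every admissible $x$,

$$\Pr\big[f+|T_1|+|T_2|>-z\sqrt V+b+2\Pi\big]\le1-\epsilon-V^{-1/2}. \tag{20}$$

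Let $\omega^2=c(1+\Pi)$ bound the variances of $T_1$ and $T_2$, where $c$ depends only on $\epsilon$.

Suppose that $r+|U|>V/2$. Then $\Pi\ge\lambda\sqrt V/2\ge|z|\sqrt V$. By Markov's inequality, the probability in (20) is at most
$$\frac{\sqrt{3V}+2\omega}{\Pi}\le\frac{2\sqrt3}{\lambda}+\frac{2\omega}{\Pi}\le\frac{1-\epsilon}{2}$$
for large $V$. This implies (20).

Suppose instead that $r+|U|\le V/2$. Then $V/2\le V_x\le2V$ and $|z|\,|\sqrt{V_x}-\sqrt V|\le\Pi$. Thus
$$t:=-z\sqrt V+b+\Pi\ge-z\sqrt{V_x}+b.$$
The event in (20) implies either that $f>t$, or that for some integer $j\ge0$,
$$t-j-1<f\le t-j\quad\text{and}\quad\max\{|T_1|,|T_2|\}>(\Pi+j)/2.$$
By (11), the latter events have total probability
$$\lesssim V^{-1/2}\sum_{j\ge0}e^{-(\Pi+j)/(8\omega)}\le V^{-1/2}(1+8\omega)e^{-\Pi/(8\omega)}\lesssim V^{-1/2},$$
uniformly in $\Pi$ and $b$. By Lemma 2(a), the probability in (20) is therefore at most
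$$1-\Phi\big(-z+b/\sqrt{2V}\big)+O_\epsilon(V^{-1/2}).$$
Since $\Phi(-z)=\epsilon$, choosing first $b$ and then $V_0$ large proves (20).

Finally, (18), (20), (G1) and (G2) give $M\le\sqrt V e^\gamma\mathbb E_qg\lesssim Le^\gamma$. □

## Appendix C: Proof of Proposition 2

In this appendix, $\lesssim$ and $\gtrsim$ hide absolute constants. Draw $M$ codewords independently from a distribution on $\{\|x\|^2\le S\}$, and decode by maximizing $\imath$. Let $Y$ be the output for input $X$, and let $\bar X$ be an independent codeword. For every $\gamma$, the expected error probability is at most $P_1+MP_2$, where
$$P_1=\Pr[\imath(X,Y)\le\gamma],\qquad P_2=\Pr[\gamma<\imath(X,Y)\le\imath(\bar X,Y)].$$
If a choice of $M$ below rounds down to zero, the claim follows from $M^*\ge1$.

**Step 1: Bounded $V$.** Under $\mathsf P_0=\prod_i\mathcal N(0,\rho_i)$, the centered variable $Z=\|X\|^2-S$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/15)^{1/2}$. Applying the Cauchy–Schwarz inequality to the negative part of $Z$ gives $\mathsf P_0(Z\le0)\ge1/60$.

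If $V\le V_0(\epsilon)$, use $\mathsf P_0$ conditioned on $Z\le0$, and set $\gamma=C-b$. Lemma 1 and Chebyshev's inequality give $P_1\le\epsilon/2$ for a large constant $b$. Since $\int e^{\imath(x,y)}\mathsf P_0(dx)=1$, we have $P_2\le60e^{-\gamma}$. Thus $M=\lfloor\epsilon e^\gamma/120\rfloor$ suffices. From now on $V$ is large, so that $L\le\sqrt V$ and $1+A\le3V$.

**Step 2: The input distribution.** Put
$$G=\sum_i\rho_i^2d_i,\qquad \ell=\min\{L,\sqrt{1+A}\}.$$
Let $K_0\ge400$ be an absolute constant, fixed below. If $\ell^2\le K_0(1+G)$, set $\delta_i=0$ for all $i$.

Otherwise put $\theta=1/\ell<1/20$. Then $L>1$, so $\theta\ge\tau$ and $h(\theta)\ge1$. The coordinates with $d_i\le\frac12$ contribute at most $4G\theta^2\le\frac12$ to $h(\theta)$. Define $e_i=(\theta-\kappa_i)^+$ if $d_i>\frac12$, and $e_i=0$ otherwise. Then $\sum e_i^2\ge\frac12$ and $\sum e_i\ge\ell\sum e_i^2$. Consequently, the numbers $\delta_i=\ell e_i/\sum_je_j$ satisfy

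$$\sum_i\delta_i=\ell,\qquad\sum_i\delta_i^2\le2,\qquad\sum_i\kappa_i\delta_i\le1,\qquad\delta_i\le\tfrac1{10}. \tag{21}$$

Also, $\delta_i>0$ implies $\frac12<d_i<\frac{20}{19}$. In both cases, $\Delta=\sum_i\delta_i$ satisfies

$$\Delta\le\sqrt{1+A},\qquad\max\{\sqrt{1+G},\Delta\}\gtrsim\ell. \tag{22}$$

For $u\in[0,1]$, let $\mathsf P_u=\prod_i\mathcal N(0,\rho_i+u\delta_i)$. The codeword distribution is the mixture $\int_0^1\mathsf P_u\,du$ conditioned on
$$\Omega=\{x:S-w\le\|x\|^2\le S\}.$$
We claim that, for a suitable absolute constant $w$,

$$\pi:=\int_0^1\mathsf P_u(\Omega)\,du\gtrsim(1+A)^{-1/2}. \tag{23}$$

Under $\mathsf P_u$, the energy has mean $S+u\Delta$, variance in $[2A,4A+8]$ and curvature at most $2$. If $A\ge w_1^2\ge1$, the interval $[S-w_1,S]$ lies within two standard deviations of the mean. By Lemma 2(a), its probability is at least $(c'w_1-c'')/\sqrt A$, with absolute $c',c''>0$. Fix $w_1\ge1$ so that $c'w_1-c''\ge1$, and take $w=16w_1$ and $K_0=400+w_1^2$.

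If $A<w_1^2$, then $\delta=0$. Step 1 and Chebyshev's inequality give $\pi\ge\frac1{60}-\frac1{128}$. This proves (23).

**Step 3: The term $P_1$.** For every admissible $x$,

$$\Pr{}_x[\imath(x,Y)\le\gamma]\le\Phi\Big(\frac{\gamma-C}{\sqrt V}\Big)+O\Big(\frac{1+r}{\sqrt V}+\frac{|U|}{V}\Big). \tag{24}$$

This is trivial if $r+|U|>V/2$. Otherwise it follows from Lemmas 1 and 2(a). The shift of the mean changes the normal distribution function by $O(r/\sqrt V)$, and replacing $V_x$ by $V$ changes it by $O((r+|U|)/V)$.

Under $\mathsf P_u$, the quadratic $\sum\kappa_iX_i^2$ has mean and standard deviation $O(1)$. Those of $U$ are $O(\sqrt V)$. Apply (11), with the energy as $f_1$ and each of these quadratics as $T$. Integrate over $u$ and divide by $\pi$. Since $r\le w+\sum\kappa_iX_i^2$ on $\Omega$, we obtain $\mathbb E[r\mid\Omega]\lesssim1$ and $\mathbb E[|U|\mid\Omega]\lesssim\sqrt V$. Hence

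$$P_1\le\Phi\big((\gamma-C)/\sqrt V\big)+O(V^{-1/2}). \tag{25}$$

**Step 4: Change of measure for $P_2$.** Let $q_u$ be the output density for input $\mathsf P_u$. Fix $u,\bar u$, and consider the measure
$$\mathsf P_u(dx)\,\mathsf P_{\bar u}(d\bar x)\,\frac{W(y|x)W(y|\bar x)}{q(y)}\,dy.$$
Its $y$-marginal has density $q_uq_{\bar u}/q$. With $\alpha_i=u\delta_i/\sigma_i^2$ and $\bar\alpha_i=\bar u\delta_i/\sigma_i^2$, its total mass is $\prod_i(1-\alpha_i\bar\alpha_i)^{-1/2}\le e^2$. Let $\mathsf Q_{u,\bar u}$ be its normalization. Writing $\imath=\imath(X,Y)$ and $\bar\imath=\imath(\bar X,Y)$, we have

$$P_2\le\frac{e^2}{\pi^2}\int_0^1\!\!\int_0^1\mathbb E_{\mathsf Q_{u,\bar u}}\big[e^{-\bar\imath}\,\mathbf 1\{\gamma<\imath\le\bar\imath,\ X,\bar X\in\Omega\}\big]\,du\,d\bar u. \tag{26}$$

The coordinates are independent under $\mathsf Q_{u,\bar u}$. Those with $\rho_i=\delta_i=0$ contribute nothing to $\imath$, $\bar\imath$ or the energies. Consider any other coordinate and drop its index. The output $Y$ is centered Gaussian with variance
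$$\psi=\sigma^2(1+\alpha)(1+\bar\alpha)/(1-\alpha\bar\alpha)\in[1,2].$$
Put $s=\rho+u\delta$ and $\beta=s/(s+d)$, and note that $s+d\in[1,2]$. Define $\bar s,\bar\beta$ likewise. Then
$$X=\beta Y+\sqrt{\beta d}\,\xi,\qquad\bar X=\bar\beta Y+\sqrt{\bar\beta d}\,\bar\xi,$$
where $\xi,\bar\xi$ are standard Gaussian and $Y,\xi,\bar\xi$ are independent. The contributions of this coordinate to $\imath$ and to $\|X\|^2$ are, respectively,

$$\text{const}+\frac12\Big(\frac1{\sigma^2}-\frac d{(s+d)^2}\Big)Y^2+\frac{\sqrt{\beta d}}{s+d}Y\xi-\frac\beta2\xi^2, \tag{27}$$

$$\beta^2Y^2+2\beta\sqrt{\beta d}\,Y\xi+\beta d\,\xi^2. \tag{28}$$

Thus $\imath,\|X\|^2,\bar\imath,\|\bar X\|^2$ are Gaussian quadratics whose curvatures are bounded by an absolute constant. Let $\Sigma$ be their covariance matrix, in this order.

**Step 5: The determinant.** Consider $t_1\imath+t_2\|X\|^2+t_3\bar\imath+t_4\|\bar X\|^2$. In each coordinate, the monomials $Y^2,Y\xi,\xi^2,Y\bar\xi,\bar\xi^2$ are uncorrelated.

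On a wet coordinate, put $m_1=t_1+2st_2$ and $m_2=t_1-2dt_2$. By (27) and (28), the terms in $Y\xi$ and $\xi^2$ contribute variance $\gtrsim sd\,m_1^2+s^2m_2^2$. We have
$$t_1=\frac{dm_1+sm_2}{s+d},\qquad t_2=\frac{m_1-m_2}{2(s+d)}.$$
Since $d\le1$ and $\rho\le s\le2$, this contribution is $\gtrsim\rho t_1^2+\rho^2d\,t_2^2$. The barred terms give the same bound for $t_3,t_4$.

The coordinate also contributes variance $\gtrsim\rho^2(t_2+t_4)^2$. For $d>\frac12$, this follows from the bounds just obtained. For $d\le\frac12$, we have $\delta=0$ and $\rho\ge\frac12$. The coefficient of $Y^2$ is then $\rho(t_1+t_3)/2+\rho^2(t_2+t_4)$, and the claim follows because $t_1^2+t_3^2$ is already controlled.

Summing over wet coordinates gives
$$t^T\Sigma t\gtrsim V(t_1^2+t_3^2)+G(t_2^2+t_4^2)+A(t_2+t_4)^2.$$
Therefore

$$\det(I+\Sigma)\gtrsim V^2(1+G)(1+A). \tag{29}$$

**Step 6: The energy difference.** Let $T=\|X\|^2-\|\bar X\|^2$. We have $|\beta-\bar\beta|\le\delta$ and $\beta,\bar\beta\le\rho+\delta$. Hence (28) gives
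$$\operatorname{Var}T\lesssim\sum_i(\delta_i^2+\rho_i^2d_i)\lesssim1+G.$$
If $u\ge\bar u$, a coordinate contributes to $\mathbb ET$ the amount
$$\psi(\beta^2-\bar\beta^2)+d(\beta-\bar\beta)\ge\frac{d^2(u-\bar u)\delta}{(s+d)(\bar s+d)}\ge\frac{(u-\bar u)\delta}{16}.$$
By symmetry, $|\mathbb ET|\ge|u-\bar u|\Delta/16$. On the other hand, $|T|\le w$ when $X,\bar X\in\Omega$. For any unit intervals $J,\bar J$, (11) and (29) now give
$$\mathsf Q_{u,\bar u}\big[\imath\in J,\ \bar\imath\in\bar J,\ X,\bar X\in\Omega\big]\lesssim\frac{\exp\big(-c|u-\bar u|\Delta/\sqrt{1+G}\big)}{V\sqrt{(1+G)(1+A)}},$$
with an absolute constant $c>0$.

Use this bound in (26) with $J=\gamma+[j,j+1]$ and $\bar J=\gamma+[j',j'+1]$, for integers $0\le j\le j'$. The factor $e^{-\bar\imath}$ is at most $e^{-\gamma-j'}$, and $\sum_{j'}(j'+1)e^{-j'}<\infty$. The integral of the exponential over $u,\bar u$ is $\lesssim\sqrt{1+G}/\max\{\sqrt{1+G},\Delta\}$. By (22) and (23),

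$$P_2\lesssim\frac{e^{-\gamma}\sqrt{1+A}}{V\ell}\lesssim\frac{e^{-\gamma}}{L\sqrt V}. \tag{30}$$

The last step uses $L\le\sqrt V$ and $1+A\le3V$.

Finally, take $\gamma=C-z\sqrt V-b$ and $M=\lfloor Le^\gamma\rfloor$. By (25) and (30), the expected error probability is at most
$$\Phi(-z-b/\sqrt V)+O(V^{-1/2}),$$
where the implied constant does not depend on $b$. This is at most $\epsilon$ when first $b$ and then $V_0$ are chosen large in terms of $\epsilon$. Some code of size $M$ therefore has error probability at most $\epsilon$. □

## References

[1] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, pp. 492–498, 1967.

[2] P. He, S. Zhang, L. Zhao, and X. Shen, "Multi-channel power allocation for maximizing energy efficiency in wireless networks," *IEEE Trans. Veh. Technol.*, 2018, doi: 10.1109/TVT.2018.2803126.

[3] P. He, L. Zhao, S. Zhou, and Z. Niu, "Water-filling: A geometric approach and its application to solve generalized radio resource allocation problems," *IEEE Trans. Wireless Commun.*, vol. 12, no. 7, pp. 3637–3647, 2013.

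[4] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, pp. 611–656, 1959.

[5] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[6] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[7] V. Y. F. Tan and M. Tomamichel, "The third-order term in the normal approximation for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015; arXiv:1311.2337.

[8] R. C. Yavas, V. Kostina, and M. Effros, "Third-order analysis of channel coding in the small-to-moderate deviations regime," arXiv:2203.01418.

[9] "Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint," arXiv:2612.29212, 2026.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

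[11] A. Ingber, R. Zamir, and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[12] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010.

[13] T. Erseghe, "Coding in the finite-blocklength regime: Bounds based on Laplace integrals and their asymptotic approximations," arXiv:1511.04629.

[14] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[16] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, pp. 210–216, 1966.
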